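# On Maximin Tests for Crossing Hazards under Random Censorship

Claude

*Autonomous unpublished manuscript*

**Abstract.** We seek the two-sample test with the best guaranteed power when the hazards may cross once, at an unknown time. In the Gaussian limit experiment we solve this problem exactly, for every level and every effect size. Against all drifts that change sign at most once and have modulus at least $\rho$, the unique maximin test rejects for large values of $\int_0^1\cosh(\rho[2Z(t)-Z(1)])\,dt$, where $Z$ is the observed path. It remains maximin over a larger class, which contains the linear crossings of mean modulus at least $\rho$.

For discrete lifetimes with possibly infinitely many categories and arbitrary independent right-censoring, a randomized version of the test is asymptotically distribution-free. It has the same guaranteed power against local alternatives, whatever the ties and without moment conditions. When the largest share of information carried by one category tends to zero, the randomization is unnecessary and no test has a better asymptotic guarantee. This gives a sample size formula for crossing hazards, which we expand as the level tends to zero. In that limit, the Gaussian Cramér–von Mises test needs at least $108/\pi^2\approx10.9$ times the optimal information.

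*AMS subject classifications:* Primary 62N03, 62G10; secondary 62C20.

*Keywords:* Crossing hazards, maximin test, log-rank process, Cramér–von Mises statistics, survival analysis.

## 1. Introduction

Lifetimes in medicine, reliability and economics are recorded in days, months or cycles, and many of them are only known to exceed a censoring time. Let $W^p_1,\dots,W^p_{n_p}$ be lifetimes from population $p=1,2$, with hazard function $h_p$, and let $C^p_1,\dots,C^p_{n_p}$ be independent censoring times. One observes
$$X^p_m=W^p_m\wedge C^p_m,\qquad 1_{\{W^p_m\le C^p_m\}},$$
and wishes to test $H_0:h_1=h_2$. If the shape of the effect is known, a weighted log-rank test is asymptotically optimal, and Schoenfeld's formula [17] gives the number of events required. If the effect reverses at an unknown time, the early and late contributions to such a test may cancel.

Many remedies have been proposed. Mantel and Stablein [12] and O'Quigley and Pessione [14] reverse the sign of the log-rank weight at a candidate time and maximize over that time. There are also two-stage tests [16], projection tests [4, 7], maxima of several weighted statistics [5] and Cramér–von Mises tests [18]. Leão and Ohashi [11] developed the last of these for discrete populations with infinitely many categories, with crossing hazards as a main motivation. Because of the persistent jumps, their null limit depends on the underlying laws.

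The optimality results that we know of use other criteria. Andrews and Ploberger [2] maximize a weighted average of the power. Maximin efficiency-robust tests optimize within a family of score statistics; see Bose and Slud [3]. De Roos and Jacobs [6] obtain test martingales that are growth-optimal against a specified alternative, and mix them over crossing times. To our knowledge, the following question has not been answered. *Among all tests, which one has the largest guaranteed power against a crossing at an unknown time, and how many events does it need?*

Let $LR$ be the log-rank process, let $\hat v(\ell)$ be its estimated variance at category $\ell$, and put $\hat I=\sum_\ell\hat v(\ell)$. Our answer is based on the statistic
$$\sum_{\ell\ge1}\frac{\hat v(\ell)}{\hat I}\cosh\Big(\rho\,\frac{2LR(\ell)-LR(\infty)}{\sqrt{\hat I}}\Big).\tag{1.1}$$
The constant $\rho$ depends only on the level and on the desired power. Theorem 3.1 shows that the Gaussian version of (1.1) is exactly and uniquely maximin over an infinite-dimensional class of crossing alternatives. Theorems 4.1 and 4.2 transfer this to censored data. Theorem 5.1 evaluates the cost. For example, at level $0.05$ and power $0.8$, protection against a crossing requires at most 52% more information than the two-sided log-rank test needs for a constant effect of the same size.

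The proof of Theorem 3.1 has two parts. First, we join the two ends of the information time scale with a change of sign. The effects of constant modulus with at most one crossing then form a single orbit of rotations. They become a white noise version of the semicircle alternatives of Ajne [1], and the average likelihood ratio has constant power on this orbit. Second, we show that no other alternative in the class is harder to detect. This is not automatic, since a larger effect on one side of the crossing lowers some of the statistics being averaged. We combine log-concavity with a reflection inequality, whose sum and difference variables are in the spirit of Messager and Miracle-Solé [13]. For censored data we borrow two devices: spreading each jump over an interval, from Gill [10], and revealing the subjects of a category one at a time, from [11].

We treat two populations, and the power guarantees for censored data concern local alternatives. If some category retains a fixed share of the information, the guarantee still holds, but we prove optimality only up to an explicit error.

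Section 2 fixes the model. The results are stated in Sections 3–5 and proved in Sections 6–9. The Appendix contains the proofs of two technical lemmas.

## 2. The Discrete Model under Random Censorship

Lifetimes take values in $\{1,2,\dots\}$ and censoring times in $\{1,2,\dots,\infty\}$. All these variables are independent, and the pairs $(W^p_m,C^p_m)$ are identically distributed within each population. The two censoring laws are arbitrary and may differ. Write
$$h_p(\ell)=\mathbb P[W^p=\ell\mid W^p\ge\ell],\qquad\theta_p(\ell)=\mathbb P[X^p\ge\ell],$$
with $h_p(\ell)=1$ when the conditioning event is null.

Let $Y_p(\ell)$ be the number at risk and $D_p(\ell)$ the number of observed events at category $\ell$. Put $Y=Y_1+Y_2$ and $D=D_1+D_2$. Let $\mathcal F_\ell$ be generated by the events and censorings up to $\ell$. Given $\mathcal F_{\ell-1}$, the subjects at risk fail at $\ell$ independently, with probabilities $h_p(\ell)$. We often omit the argument $\ell$, and we set $0/0=0$.

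Fix deterministic weights $w(\ell)\in[0,1]$, the basic case being $w=1$. Define
$$LR(j)=\sum_{\ell\le j}w\Big(D_1-\frac{Y_1}{Y}D\Big),\qquad\hat v=w^2\,\frac{Y_1Y_2\,D(Y-D)}{Y^2(Y-1)}.$$
The increment of $LR$ vanishes whenever $\hat v$ does. With $a(x,y)=xy/(x+y)$, put
$$A=a(Y_1,Y_2),\quad\bar A=a(n_1\theta_1,n_2\theta_2),\quad\sigma^2=h_2(1-h_2),\quad v=w^2\bar A\sigma^2.$$
The *information* is $I=\sum_\ell v(\ell)\le n_2$, and the *information times* are $t_j=I^{-1}\sum_{\ell\le j}v(\ell)$. We define $\hat I$ and $\hat t_j$ in the same way from $\hat v$.

Write $h^{[x]}=he^x/(1-h+he^x)$ for the probability whose odds are $e^x$ times those of $h$. We consider sequences of models in which the sample sizes, hazards, censoring laws and weights may all depend on an index $n$. Such a sequence is called *local* if
$$I\to\infty,\qquad h_1=h_2^{[\gamma]},\qquad\gamma(\ell)=\frac{w(\ell)g(\ell)}{\sqrt I},\qquad\sup_{n,\ell}|g(\ell)|<\infty.$$
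Thus $\gamma$ is the log odds ratio, which is close to the log hazard ratio when the hazards are small. The *drift* of the $n$-th model is the function $f_n$ equal to $g(\ell)$ on $(t_{\ell-1},t_\ell]$. The size of the persistent jumps is measured by
$$v^*=\limsup_n\ \sup_\ell\ v(\ell)/I.$$

## 3. The Maximin Test in the Gaussian Experiment

Let $B$ be a standard Brownian motion. We observe
$$Z(t)=\int_0^tf(s)\,ds+B(t),\qquad0\le t\le1,$$
with $f\in L^2[0,1]$, and we test $f=0$. For $\tau\in[0,1]$, let $s_\tau$ equal $1$ before $\tau$ and $-1$ after $\tau$. We call the drifts $\pm rs_\tau$ *steps*. They include the constants.

Extend $f$ to the real line by $f(t+1)=-f(t)$, and define its *effect size* by
$$\mathcal E(f)=\max_{m\in\mathbb R}\ \inf_{0<u\le1}\ \frac1u\int_{m-u/2}^{m+u/2}f(t)\,dt.\tag{3.1}$$
The maximum is attained, because the infimum is periodic and upper semicontinuous in $m$.

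**Proposition 3.1.** *Each of the following conditions implies $\mathcal E(f)\ge r>0$.*

*(a) $f$ changes sign at most once and $|f|\ge r$.*

*(b) $f(t)=\pm s_\tau(t)\,q(|t-\tau|)$, where $q$ is nonnegative, nondecreasing and concave on $[0,1]$, and $\int_0^1|f|\ge r$.*

*(c) $f$ is monotone and $\int_0^1|f-x|\ge r$ for every constant $x$.*

Condition (a) places no other restriction on the shape of the effect. Condition (b) includes all linear crossings.

For $\rho>0$ and $z\in C[0,1]$, define
$$T_\rho(z)=\int_0^1\cosh\big(\rho[2z(t)-z(1)]\big)\,dt.$$
For every continuous $F$, the law of $T_\rho(B+F)$ has no atoms. Indeed, given the bridge $B(t)-tB(1)$, this variable is a strictly convex function of $B(1)$. Choose $c=c(\rho,\alpha)$ with $\mathbb P[T_\rho(B)>c]=\alpha$, and put
$$\Pi(f)=\mathbb P_f[T_\rho(Z)>c],\qquad\Pi^*(\rho,\alpha)=\Pi(\rho),$$
where a number is identified with a constant drift.

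**Theorem 3.1.** *Let $\rho>0$ and $0<\alpha<1$.*

*(i) If $\mathcal E(f)\ge r>0$, then $\Pi(f)\ge\Pi(r)$. Equality holds for every step $f=\pm rs_\tau$.*

*(ii) Let $\mathcal C$ be any class of drifts such that*
$$\{\pm\rho s_\tau:0\le\tau\le1\}\subset\mathcal C\subset\{f:\mathcal E(f)\ge\rho\}.$$
*Then every test $\psi$ of level $\alpha$ satisfies*
$$\inf_{f\in\mathcal C}\mathbb E_f\psi\le\Pi^*(\rho,\alpha),$$
*with equality if and only if $\psi=1_{\{T_\rho(Z)>c\}}$ almost surely.*

## 4. The Test under Random Censorship

Let $b_1,b_2,\dots$ be standard Brownian bridges, independent of each other and of the data. If $\hat I>0$, define a continuous path on $[0,1]$ by
$$\hat Z\big((1-x)\hat t_{\ell-1}+x\hat t_\ell\big)=\frac{(1-x)LR(\ell-1)+xLR(\ell)+\sqrt{\hat v(\ell)}\,b_\ell(x)}{\sqrt{\hat I}},\quad0\le x\le1.\tag{4.1}$$
Otherwise set $\hat Z=0$. We reject $H_0$ when $T_\rho(\hat Z)>c(\rho,\alpha)$. The critical value does not depend on the lifetime or censoring laws.

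**Theorem 4.1.** *Fix $\rho>0$ and $0<\alpha<1$.*

*(i) Along every local sequence,*
$$\mathbb P[T_\rho(\hat Z)>c]-\Pi(f_n)\to0.$$
*In particular, under $H_0$ the rejection probability tends to $\alpha$ whenever $I\to\infty$.*

*(ii) If $v^*=0$, the same holds with the nonrandomized statistic (1.1) in place of $T_\rho(\hat Z)$.*

*(iii) Let the laws and weights be fixed, let $n_1+n_2\to\infty$, and let $n_1/n_2$ have a limit in $(0,\infty)$. If $h_1(\ell)\ne h_2(\ell)$ at some category with $w\theta_1\theta_2>0$, then $\mathbb P[T_\rho(\hat Z)>c]\to1$.*

Combining part (i) with Proposition 3.1(a), Theorem 3.1(i) and the continuity of $r\mapsto\Pi(r)$ gives the following guarantee.

**Corollary 4.1.** *Let $\delta\to0$ and $\delta^2I\to\rho^2$. Suppose that $h_1=h_2^{[\gamma]}$, where $\gamma$ changes sign at most once and $\delta w\le|\gamma|\le K\delta w$ for some fixed $K$. Then*
$$\liminf_n\mathbb P[T_\rho(\hat Z)>c]\ge\Pi^*(\rho,\alpha).$$

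For the converse, take any sequence of null models $\mathbb P_0$ with common hazard $h$ and $I\to\infty$. Put $\delta=\rho/\sqrt I$ and $\bar q=n_1\theta_1/(n_1\theta_1+n_2\theta_2)$. For $j\ge0$ and $\epsilon=\pm1$, let $\mathbb P_{j,\epsilon}$ be the model with the same sample sizes and censoring laws, and with
$$h_1=h^{[(1-\bar q)\gamma]},\qquad h_2=h^{[-\bar q\gamma]},\qquad\gamma(\ell)=\begin{cases}\epsilon\delta w(\ell),&\ell\le j,\\-\epsilon\delta w(\ell),&\ell>j.\end{cases}$$

**Theorem 4.2.** *Every sequence $\mathbb P_{j_n,\epsilon_n}$ satisfies the hypotheses of Corollary 4.1 with $K=1$. Every sequence of possibly randomized tests with $\limsup_n\mathbb E_0\psi_n\le\alpha$ satisfies*
$$\limsup_n\ \inf_{j,\epsilon}\mathbb E_{j,\epsilon}\psi_n\le\Pi^*(\rho,\alpha)+\rho\sqrt{v^*/\pi},$$
*where $v^*$ is computed under $\mathbb P_0$.*

Hence, when $v^*=0$, the test based on (1.1) is asymptotically maximin. This remains true among tests that are told the null hazard and the censoring laws.

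## 5. Sample Size

Let $\alpha+\beta<1$. The function $\rho\mapsto\Pi^*(\rho,\alpha)$ is continuous, with limits $\alpha$ and $1$ (see Section 9). Let $\rho(\alpha,\beta)$ be the smallest solution of $\Pi^*(\rho,\alpha)=1-\beta$. By Section 4, the information
$$I=\rho(\alpha,\beta)^2/\delta^2\tag{5.1}$$
is asymptotically sufficient for power $1-\beta$ against the alternatives of Corollary 4.1. It is also necessary when $v^*=0$. For $w=1$, equal sample sizes, equal censoring and small hazards, $I$ is about one quarter of the expected number of events. Thus (5.1) is a counterpart of Schoenfeld's formula.

The next theorem concerns the Gaussian experiment. Let $\varphi$ and $\bar\Phi$ be the standard normal density and upper tail, and define $z_\alpha$ by $\bar\Phi(z_\alpha)=\alpha$. Let $\gamma_E$ be Euler's constant. Let $\lambda_d$ be the noncentrality at which the level $\alpha$ chi-squared test with $d$ degrees of freedom has power $1-\beta$.

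**Theorem 5.1.** *(i) For all $\alpha+\beta<1$, we have $\lambda_1\le\rho(\alpha,\beta)^2\le\pi^2\lambda_2/8$.*

*In the remaining parts, $\beta$ is fixed and $\alpha\to0$.*

*(ii) We have*
$$\rho(\alpha,\beta)^2=(z_\alpha+z_\beta)^2+4\log(2z_\alpha)-2(1+\gamma_E)+o(1).$$

*(iii) Fix $k\ge1$. Let $\rho_k$ be the infimum of those $\rho$ for which some level $\alpha$ test has power at least $1-\beta$ against every $f$ with at most $k$ sign changes and $\int_0^1|f|\ge\rho$. Then*
$$\rho_k^2=(z_\alpha+z_\beta)^2+4k\log z_\alpha+O(1).$$

*(iv) If the level $\alpha$ Cramér–von Mises test, based on $\int_0^1Z^2$, has power at least $1-\beta$ at $rs_{1/3}$, then*
$$r^2\ge\big(108/\pi^2+o(1)\big)\,\rho(\alpha,\beta)^2.$$

**Remark 5.1.** For $\alpha=0.05$ and $\beta=0.2$, the tabulated values are $\lambda_1\approx7.85$ and $\lambda_2\approx9.63$. So $\rho(\alpha,\beta)^2\le11.9$, which gives the figure of 52%. By (ii) and (iii), allowing a single crossing of arbitrary shape, with only its mean modulus bounded below, changes the required squared effect by a bounded amount as $\alpha\to0$. The test used for that larger class is a different one.

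## 6. Proofs of Theorem 3.1 and Proposition 3.1

For $x,y\in C[0,1]$, put $H(x,y)=\int_0^1\cosh(\rho x(u))\cosh(\rho y(u))\,du$.

**Lemma 6.1.** *Let $S$ be a standard Brownian motion and $R$ an independent, centered, continuous Gaussian process. Let $r\ge0$ and $\mu_r(u)=ru$. If $\mu,\nu\in C[0,1]$ and $\mu\ge\mu_r$, then for every $c$,*
$$\mathbb P[H(S+\mu,R+\nu)\le c]\le\mathbb P[H(S+\mu_r,R)\le c].$$

*Proof.* The functional $H$ is convex, because $2\cosh x\cosh y=\cosh(x+y)+\cosh(x-y)$. Hence $G=\exp\{-\lambda(H-c)_+^2\}$ is log-concave for every $\lambda>0$. Put $\xi=\mu-\mu_r\ge0$ and
$$\chi(\epsilon)=\mathbb E\,G(S+\mu_r+\epsilon\xi,\ R+\epsilon\nu)>0.$$
Marginals of log-concave functions are log-concave [15]. Apply this with $S$ and $R$ replaced by their piecewise linear interpolations on a finite grid, and then refine the grid. By dominated convergence, $\chi$ is log-concave.

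The derivative of $H$ in $\epsilon$ is bounded by a constant times $H$, and $(H-c)_+HG$ is bounded. We may therefore differentiate under the expectation. Put $\Psi=2\lambda(H-c)_+G$. This functional is bounded and nonnegative, and it depends on $(x,y)$ only through $(|x|,|y|)$. With $S'=S+\mu_r$,
$$\chi'(0)=-\rho\int_0^1\mathbb E\Big[\Psi(S',R)\big\{\xi(u)\sinh\rho S'_u\cosh\rho R_u+\nu(u)\cosh\rho S'_u\sinh\rho R_u\big\}\Big]du.$$
The term containing $\nu$ vanishes by the symmetry $R\mapsto-R$. The Cameron–Martin formula and the symmetry $S\mapsto-S$ give
$$\mathbb E[\Psi(S',R)\sinh\rho S'_u\cosh\rho R_u]=e^{-r^2/2}\,\mathbb E[\Psi(S,R)\cosh\rho R_u\,\sinh\rho S_u\,\sinh rS_1].\tag{6.1}$$

If $S$ has a zero in $[u,1]$, reflect it after the first such zero. This preserves the law of $S$, the path $|S|$ and the value $S_u$, and it changes the sign of $S_1$. So this event contributes nothing to (6.1). On its complement, $S_u$ and $S_1$ have the same sign. Hence (6.1) is nonnegative, and $\chi'(0)\le0$.

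Log-concavity now gives $\chi(1)\le\chi(0)$. Let $\lambda\to\infty$. $\square$

*Proof of Theorem 3.1.* (i) Extend $dZ$ to the real line by $dZ(t+1)=-dZ(t)$, and write $Z[x,y]$ for its integral over $[x,y]$. On any window of length one, the extended $dB$ is a standard white noise. The process $U(t)=Z[t-1,t]$ satisfies $U(t+1)=-U(t)$, and $U(t)=2Z(t)-Z(1)$ on $[0,1]$.

Fix $m\in\mathbb R$. For $0\le u\le1$, define
$$\tilde S(u)=Z[m-\tfrac u2,m+\tfrac u2],\qquad\tilde R(u)=Z[m-\tfrac12,m-\tfrac u2]-Z[m+\tfrac u2,m+\tfrac12].$$
Then $U(m\pm u/2)=\tilde R(u)\pm\tilde S(u)$. Since $\cosh\rho U$ has period one,
$$T_\rho(Z)=\int_{m-1/2}^{m+1/2}\cosh\rho U(t)\,dt=H(\tilde S,\tilde R).$$

Write $\tilde S=S+\mu$ and $\tilde R=R+\nu$, where $\mu$ and $\nu$ are the means. The process $S$ is a standard Brownian motion. It integrates the noise against functions that are even about $m$, whereas $R$ uses functions that are odd about $m$. So $S$ and $R$ are independent, and their joint law depends neither on $m$ nor on $f$.

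For $f=\pm rs_\tau$, choose $m=\tau\mp1/2$. Then $f=r$ on the window, so $\mu=\mu_r$ and $\nu=0$. Thus $T_\rho(Z)$ has the law of $H(S+\mu_r,R)$ under every step of modulus $r$. If $\mathcal E(f)\ge r$, choose $m$ attaining the maximum in (3.1). Then $\mu\ge\mu_r$, and Lemma 6.1 gives $\Pi(f)\ge\Pi(r)$.

(ii) By (i), the minimum power of our test over $\mathcal C$ is $\Pi^*$. Mix the laws of the steps $\pm\rho s_\tau$, with a fair sign and a uniform $\tau$. Since $\int s_\tau\,dZ=U(\tau)$, the density of the mixture with respect to the null law is
$$L=e^{-\rho^2/2}\,T_\rho(Z).\tag{6.2}$$
The law of $L$ has no atoms. By the Neyman–Pearson lemma, $1_{\{T_\rho>c\}}$ is the almost surely unique most powerful level $\alpha$ test against the mixture. Its power there is $\Pi^*$. Any other level $\alpha$ test has smaller average power over the steps, and hence a smaller infimum over $\mathcal C$. $\square$

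*Proof of Proposition 3.1.* Shifting $m$ by one shows that $\mathcal E(-f)=\mathcal E(f)$, so we may choose the sign of $f$.

(a) If $fs_\tau\ge r$, the extension of $f$ is at least $r$ on $(\tau-1,\tau)$. Take $m=\tau-1/2$.

(b) Take the plus sign and the same $m$. For $0<x<1/2$, the sum $f(\tau-x)+f(\tau-1+x)$ equals $2q(x)$ if $x<\tau\wedge(1-\tau)$, and $q(x)+q(1-x)$ for larger $x$. It is nondecreasing in $x$, because $q$ is nondecreasing and concave. So the average in (3.1) is smallest at $u=1$, where it equals $\int_0^1|f|$.

(c) Let $f$ be nonincreasing and take $m=0$. The integral in (3.1) is $\int_0^{u/2}[f(t)-f(1-t)]\,dt$, and its integrand is nonincreasing. The average is again smallest at $u=1$, where it equals $\int_0^1|f-f(1/2)|$. $\square$

## 7. Proof of Theorem 4.1

The following lemma is proved in the Appendix. Its implied constants are universal.

**Lemma 7.1.** *Let $h_1=h_2^{[\gamma]}$ and $\eta=\sup_\ell|\gamma(\ell)|\le\log2$. Then, for $p,p'\in\{1,2\}$,*
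$$h_p(1-h_{p'})=\sigma^2(1+O(\eta)),\qquad h_1-h_2=\gamma\sigma^2(1+O(\eta)),\tag{7.1}$$
$$\sum_\ell w^2\sigma^2\,\mathbb E|A-\bar A|\le3I^{3/4}+4I^{1/2},\tag{7.2}$$
$$\mathbb E\sup_j\Big|\sum_{\ell\le j}(\hat v-v)\Big|=O(\eta I+I^{3/4}+I^{1/2}).\tag{7.3}$$

Along a local sequence, (7.3) gives $\hat I/I\to1$ and $\sup_j|\hat t_j-t_j|\to0$ in probability. Put $F_n(t)=\int_0^tf_n$.

*Step 1: the log-rank process.* The increment of $LR$ at $\ell$ is $\Delta M(\ell)+wA(h_1-h_2)$, where
$$\Delta M(\ell)=w\Big[\frac{Y_2}Y(D_1-Y_1h_1)-\frac{Y_1}Y(D_2-Y_2h_2)\Big].$$
By (7.1) and (7.2), $I^{-1/2}\sum_{\ell\le j}wA(h_1-h_2)=F_n(t_j)+o_P(1)$, uniformly in $j$.

Split $\Delta M(\ell)$ into the contributions of the individual subjects, and order all these terms by category and then by subject. They are martingale differences bounded by one. Their conditional variances over category $\ell$ add up to $w^2A\sigma^2(1+O(\eta))$. Once nobody is at risk, continue the martingale with independent fair signs. Finally, divide it by $\sqrt I$.

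We use the martingale invariance principle in the following form [9]. Suppose that a sequence of martingales has increments bounded by constants tending to zero, and infinite total conditional variance. Plotted against their cumulative conditional variances and interpolated linearly, they converge weakly to Brownian motion, uniformly on compact sets.

Let $B_n$ be the process so obtained. By (7.2), the normalized conditional variance accumulated in categories up to $j$ is $t_j+o_P(1)$, uniformly in $j$. Tightness of $B_n$ therefore gives
$$\sup_{j\le\infty}\big|I^{-1/2}LR(j)-B_n(t_j)-F_n(t_j)\big|\to0\quad\text{in probability}.\tag{7.4}$$

*Step 2: the persistent jumps.* Put $u_\ell=t_\ell-t_{\ell-1}$ and $\hat u_\ell=\hat t_\ell-\hat t_{\ell-1}$. For $z\in C[0,1]$, define $J_nz(1)=z(1)$ and
$$J_nz\big((1-x)t_{\ell-1}+xt_\ell\big)=(1-x)z(t_{\ell-1})+xz(t_\ell)+\sqrt{u_\ell}\,b_\ell(x).$$
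This path is almost surely continuous, since $\sum u_\ell^2\|b_\ell\|_\infty^4<\infty$. The map $J_n$ is 1-Lipschitz for the uniform norm, and it sends a Brownian motion independent of the bridges to a Brownian motion. Hence the bounded Lipschitz distance from the law of $J_nB_n$ to Wiener measure is at most that of $B_n$. Thus $J_nB_n$ converges weakly to $B$.

Since $(\sqrt x-\sqrt y)^4\le(x-y)^2$, on $\{\hat I>0\}$ we have
$$\mathbb E\Big[\sup_\ell\big|\sqrt{\hat u_\ell}-\sqrt{u_\ell}\big|^4\|b_\ell\|_\infty^4\ \Big|\ \text{data}\Big]\le2\,\mathbb E\|b_1\|_\infty^4\,\sup_\ell|\hat u_\ell-u_\ell|=o_P(1).$$
The function $F_n$ is affine on each $[t_{\ell-1},t_\ell]$. So (7.4) shows that the right side of (4.1) differs from $(J_nB_n+F_n)((1-x)t_{\ell-1}+xt_\ell)$ by $o_P(1)$, uniformly in $\ell$ and $x$. The two time scales are uniformly close, and $J_nB_n+F_n$ is tight. Therefore
$$\|\hat Z-J_nB_n-F_n\|_\infty\to0\quad\text{in probability}.$$

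*Step 3: conclusion.* The $F_n$ are uniformly Lipschitz, so every subsequence has a further subsequence along which $F_n\to F$ uniformly. Along it, both $\hat Z$ and $B+F_n$ converge weakly to $B+F$. The functional $T_\rho$ is continuous, and $T_\rho(B+F)$ has no atoms. This proves (i).

The statistic (1.1) is a Riemann sum for $T_\rho(\hat Z)$, and its mesh tends to zero in probability if $v^*=0$. Tightness of $\hat Z$ gives (ii).

For (iii), put $N=n_1+n_2$. At the given category, $\Delta LR(\ell)/N$ has a nonzero limit and $\hat v(\ell)/N$ has a positive limit. Also $\hat I\le N$. So $\hat u_\ell$ stays bounded away from zero. By (4.1), on at least half of $[\hat t_{\ell-1},\hat t_\ell]$,
$$|2\hat Z(t)-\hat Z(1)|\ge\frac{|\Delta LR(\ell)|}{2\sqrt N}-2\|b_\ell\|_\infty.$$
Hence $T_\rho(\hat Z)\to\infty$ in probability. $\square$

## 8. Proof of Theorem 4.2

Put $\gamma_1=(1-\bar q)\gamma$, $\gamma_2=-\bar q\gamma$ and $q=Y_1/Y$. The censoring factors cancel in the likelihood ratio $L_{j,\epsilon}=d\mathbb P_{j,\epsilon}/d\mathbb P_0$. Taylor's formula and (7.1) give
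$$\begin{aligned}\log L_{j,\epsilon}&=\sum_{\ell,p}\big[\gamma_pD_p-Y_p\log(1-h+he^{\gamma_p})\big]\\&=\sum_{\ell,p}\gamma_p(D_p-Y_ph)-\frac{1+O(\delta)}2\sum_{\ell,p}\gamma_p^2Y_p\sigma^2.\end{aligned}$$
At each category,
$$\sum_p\gamma_p(D_p-Y_ph)=\gamma(D_1-qD)+\gamma(q-\bar q)(D-Yh),$$
$$Y_1(1-\bar q)^2+Y_2\bar q^2=A+Y(q-\bar q)^2.$$
The left side of the last identity has mean $\bar A$, so $\mathbb E_0[Y(q-\bar q)^2]=\bar A-\mathbb E_0A$. The martingale $\sum_\ell\gamma(q-\bar q)(D-Yh)$ therefore has variance $\delta^2\sum w^2\sigma^2(\bar A-\mathbb E_0A)$, which tends to zero by (7.2). The same bound shows that $\sum\gamma_p^2Y_p\sigma^2\to\rho^2$ in probability. By (7.4), for any sequence $(j,\epsilon)=(j_n,\epsilon_n)$,
$$\log L_{j,\epsilon}=\epsilon\rho\,[2B_n(t_j)-B_n(1)]-\rho^2/2+o_P(1).\tag{8.1}$$

By Le Cam's first lemma, $\mathbb P_{j,\epsilon}$ is contiguous to $\mathbb P_0$. So $\hat I/I\to1$ in $\mathbb P_{j,\epsilon}$-probability. Let $I'$ be the information of $\mathbb P_{j,\epsilon}$, and apply (7.3) to that model. It shows first that $I'\to\infty$, and then that $\hat I/I'\to1$. Hence $\delta^2I'\to\rho^2$. The log odds ratio of this model is $\gamma_1-\gamma_2=\gamma$, which proves the first assertion.

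For the second, fix an integer $N$ and pass to a subsequence realizing the upper limit. For $1\le i\le N$, choose $j_i$ with $|t_{j_i}-i/N|\le\frac12\sup_\ell v(\ell)/I$. Along a further subsequence, $t_{j_i}\to\tau_i$ with $|\tau_i-i/N|\le v^*/2$.

Let $\bar L_n$ be the average of the $2N$ ratios $L_{j_i,\pm1}$. By (8.1), it converges weakly to the density $L'$ of the uniform mixture of the steps $\pm\rho s_{\tau_i}$. Both $\bar L_n$ and $L'$ have mean one, so $\mathbb E_0(\bar L_n-\kappa)_+\to\mathbb E_0(L'-\kappa)_+$ for every $\kappa>0$. Moreover,
$$\inf_{j,\epsilon}\mathbb E_{j,\epsilon}\psi_n\le\mathbb E_0[\psi_n\bar L_n]\le\kappa\,\mathbb E_0\psi_n+\mathbb E_0(\bar L_n-\kappa)_+.$$
Take $\kappa=e^{-\rho^2/2}c$, and let $L$ be as in (6.2). Then $\kappa\alpha+\mathbb E_0(L-\kappa)_+=\Pi^*$. The upper limit is therefore at most $\Pi^*+\mathbb E_0(L'-L)_+$.

The last term is the total variation distance between the two mixtures. The distance between the laws with drifts $\rho s_\tau$ and $\rho s_{\tau'}$ is at most
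$$\frac{\rho\|s_\tau-s_{\tau'}\|_2}{\sqrt{2\pi}}=\rho\sqrt{2|\tau-\tau'|/\pi}.$$
Pair each $\tau\in((i-1)/N,i/N]$ with $\tau_i$. This gives $\mathbb E_0(L'-L)_+\le\rho\sqrt{(v^*+2/N)/\pi}$. Let $N\to\infty$. $\square$

## 9. Proof of Theorem 5.1

*Part (i).* By Theorem 3.1, $\Pi^*$ is the maximin power over the steps. These include the constants $\pm\rho$, so $\Pi^*$ is at most the power of the two-sided test based on $Z(1)$.

In the other direction, the projection of every step $\pm\rho s_\tau$ on the orthonormal pair $\sqrt2\cos\pi t$, $\sqrt2\sin\pi t$ has squared norm $8\rho^2/\pi^2$. So $\Pi^*$ is at least the power of the corresponding chi-squared test. These bounds give (i), and also the limits of $\Pi^*$ as $\rho\to0$ and $\rho\to\infty$. Continuity of $\Pi^*$ follows from the continuity in total variation of the mixture in (6.2).

*Part (ii).* The variable $L$ has the same law under the mixture as under the constant drift $\rho$. Under that drift, $Z(t)=t(\rho+\zeta)+b(t)$, where $\zeta$ is standard normal and $b$ is an independent Brownian bridge. Put $b^{(1)}(t)=b(t)$ and $b^{(2)}(t)=-b(1-t)$. Expanding the hyperbolic cosine gives
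$$\log L=\frac{\rho^2}2-\log(4\rho^2)+\rho\zeta+Q(\zeta),\tag{9.1}$$
where
$$Q(z)=\log\Big\{2\rho^2\sum_{i=1}^2\int_0^1e^{-2\rho[t(\rho+z)+b^{(i)}(t)]}\,dt\Big\}.$$
The function $Q$ is independent of $\zeta$. The next lemma is proved in the Appendix.

**Lemma 9.1.** *Let $Q^*=\sup_{|z|\le\rho/2}|Q(z)|$. Then $\mathbb E(Q^*)^2$ is bounded for $\rho\ge1$, and $|Q'|\le8Q^*/\rho$ on $[-\rho/4,\rho/4]$. Moreover, $\mathbb EQ(0)\to1+\gamma_E$ as $\rho\to\infty$.*

Put $\kappa_x=e^{\rho^2/2+\rho x}/(4\rho^2)$, so that $L>\kappa_x$ means $\rho\zeta+Q(\zeta)>\rho x$. The estimates below are uniform for bounded $x$ as $\rho\to\infty$.

Outside an event of probability $O(\rho^{-3/2})$, we have $Q^*\le\rho^{3/4}$ and $|\zeta|\le\rho/4$. When $Q^*\le\rho^{3/4}$, the function $\rho z+Q(z)$ has slope $\rho+o(1)$ on $[-\rho/4,\rho/4]$. It equals $\rho x$ at a single point of that interval, namely
$$z_0=x-Q(0)/\rho+O(Q^*/\rho^2).$$
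Integrating over $\zeta>z_0$, we find that the test $\{L>\kappa_x\}$ has power
$$\bar\Phi(x)+\varphi(x)\,\frac{1+\gamma_E+o(1)}\rho.\tag{9.2}$$
Its level is the expectation of $L^{-1}1_{\{L>\kappa_x\}}$ under the mixture, that is,
$$\kappa_x^{-1}\,\mathbb E\big[e^{-(\rho\zeta+Q(\zeta)-\rho x)};\ \rho\zeta+Q(\zeta)>\rho x\big]=\frac{\varphi(x)+o(1)}{\rho\,\kappa_x}.\tag{9.3}$$
The exceptional event is negligible here because the integrand is at most one.

Now take $\rho=\rho(\alpha,\beta)$, which tends to infinity by (i). The power equals $1-\beta$ and is monotone in $x$. So (9.2) forces $x=-z_\beta+(1+\gamma_E+o(1))/\rho$, and (9.3) gives
$$\alpha\sim4e^{-1-\gamma_E}\rho\,\varphi(\rho-z_\beta).$$
Since $\alpha\sim\varphi(z_\alpha)/z_\alpha$, we obtain $\rho\sim z_\alpha$ and
$$(\rho-z_\beta)^2=z_\alpha^2+4\log(2z_\alpha)-2(1+\gamma_E)+o(1).$$
Taking the square root, adding $z_\beta$ and squaring gives (ii).

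*Part (iii), upper bound.* Constants may now depend on $k$ and $\beta$. Let $\Sigma_k$ be the set of $\pm1$-valued functions with at most $k$ sign changes. Its covering numbers in $L^2$ are $O(\epsilon^{-2k})$. Talagrand [19, Theorem 2.4] shows that a centered Gaussian process with unit variances and covering numbers $O(\epsilon^{-d})$ has a supremum exceeding $y$ with probability $O(y^d\bar\Phi(y))$ as $y\to\infty$.

Hence the test based on $\sup_{s\in\Sigma_k}\int s\,dZ$ has level at most $\alpha$ with the critical value $y=z_\alpha+(2k\log z_\alpha+C)/z_\alpha$. Taking $s$ to be the sign pattern of $f$ shows that its power is at least $\bar\Phi(y-\int|f|)$. Thus $\rho_k\le y+z_\beta$, which is the upper bound.

*Part (iii), lower bound.* Suppose that $\psi$ has level $\alpha$ and the required power at $\rho$. The Neyman–Pearson lemma gives $\rho\ge z_\alpha+z_\beta$. Divide $[0,1]$ into $k$ equal blocks. On each block, independently, draw a step of modulus $\rho$ with a uniform crossing time and a fair sign.

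Each resulting drift can be turned into one with at most $k$ sign changes by reversing its sign on some blocks. Let $\psi'$ be the maximum of the $2^k$ tests obtained from $\psi$ by reversing $dZ$ on a set of blocks. Then $\psi'$ has level at most $2^k\alpha$ and power at least $1-\beta$ against this mixture.

The likelihood ratio $L_k$ of the mixture is a product of $k$ independent copies of $L$, with parameter $\rho/\sqrt k$. By (9.1), under the mixture $\log L_k$ is distributed as
$$\rho^2/2-k\log(4\rho^2/k)+\rho\zeta+\sum_iQ_i(\zeta_i),\qquad\zeta=k^{-1/2}\sum_i\zeta_i.$$
Put $\kappa=e^{\rho^2/2+\rho x}(4\rho^2/k)^{-k}$. Lemma 9.1 gives
$$\mathbb P[L_k>\kappa]\le\mathbb E\,\bar\Phi\Big(x-\rho^{-1}\sum_iQ_i^*\Big)+2k\,\bar\Phi\Big(\frac{\rho}{2\sqrt k}\Big)\le\bar\Phi(x)+\frac C\rho.$$
Choose $x=-z_\beta+C'/\rho$ so that this is at most $1-\beta-1/\rho$ for large $\rho$. Since $1-\beta\le2^k\alpha\kappa+\mathbb P[L_k>\kappa]$, we get
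$$\alpha\ge\frac1{2^k\rho\kappa}\ge C^{-1}\rho^{2k-1}\varphi(\rho-z_\beta).$$
Therefore $(\rho-z_\beta)^2\ge z_\alpha^2+4k\log z_\alpha-O(1)$, which gives the lower bound.

*Part (iv).* The coefficient of $B$ on $\sqrt2\sin(\pi t/2)$ has variance $4/\pi^2$. So the critical value of $\|Z\|_2$ is at least $2z_\alpha/\pi$. The primitive of $s_{1/3}$ has squared norm $1/27$, so $\|Z\|_2\le\|B\|_2+|r|/\sqrt{27}$ under the drift $rs_{1/3}$. Power $1-\beta$ thus requires $|r|/\sqrt{27}\ge2z_\alpha/\pi-O(1)$. Finally, $\rho(\alpha,\beta)\sim z_\alpha$ by (ii). $\square$

## 10. Appendix

### 10.1. Proof of Lemma 7.1

Tilting by $\gamma$ multiplies each of $h_2$ and $1-h_2$ by a factor in $[e^{-\eta},e^\eta]$. Also $h_1-h_2=\sigma^2(e^\gamma-1)/(1-h_2+h_2e^\gamma)$. This gives (7.1).

For (7.2), fix a category and put $m_p=n_p\theta_p$. By symmetry we may assume $0<m_1\le m_2$, since $A=\bar A=0$ almost surely if $m_1m_2=0$. Changing one argument of $a$ at a time gives
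$$|A-\bar A|\le|Y_1-m_1|+\frac{m_1^2\,|Y_2-m_2|}{(m_1+Y_2)(m_1+m_2)}\le|Y_1-m_1|+\frac{m_1}{m_2}|Y_2-m_2|.$$
The $Y_p$ are binomial and $\bar A\ge m_1/2$, so $\mathbb E|A-\bar A|\le2\sqrt{m_1}\le3\sqrt{\bar A}$. The categories with $\bar A>\sqrt I$ therefore contribute at most $3I^{3/4}$.

Concavity of $a$ gives $\mathbb EA\le\bar A$, so we also have $\mathbb E|A-\bar A|\le2\bar A$. Next, $h_1\ge h_2/2$ implies $\theta_p(\ell+1)\le(1-h_2(\ell)/2)\theta_p(\ell)$ for both $p$. Since $a$ is nondecreasing and homogeneous of degree one,
$$\sigma^2(\ell)\bar A(\ell)\le2[\bar A(\ell)-\bar A(\ell+1)].$$
The categories with $\bar A\le\sqrt I$ form a tail. By telescoping, they contribute at most $4\sqrt I$. This proves (7.2).

For (7.3), note that $D(Y-D)$ counts the ordered pairs of subjects at risk in which the first fails and the second does not. By (7.1),
$$\mathbb E[\hat v\mid\mathcal F_{\ell-1}]=w^2A\sigma^2(1+O(\eta)).$$
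Changing one failure indicator changes $D(Y-D)$ by at most $Y-1$, and hence $\hat v$ by at most $w^2A/Y$. By the Efron–Stein inequality, the conditional variance of $\hat v$ is $O(w^2A\sigma^2)$. So the martingale $\sum(\hat v-\mathbb E[\hat v\mid\mathcal F_{\ell-1}])$ has variance $O(I)$. Doob's inequality and (7.2) give (7.3). $\square$

### 10.2. Proof of Lemma 9.1

Let $V=\max_i\sup_t[-b^{(i)}(t)-\rho t/4]\ge0$. For $x,y>0$, a Brownian bridge meets the line $y+xt$ with probability $e^{-2y(y+x)}$. Hence $\mathbb P[2\rho V>y]\le2e^{-y/4}$.

For $z\ge-\rho/2$, each integrand in $Q(z)$ is at most
$$\exp(2\rho V-\rho^2t/2),\tag{10.1}$$
so $Q(z)\le\log8+2\rho V$. For $z\le\rho/2$, keep only the integral of the first term over $[0,\rho^{-2}]$. Jensen's inequality gives
$$Q(z)\ge\log2-\frac32-2\rho^3\int_0^{\rho^{-2}}b(t)\,dt.$$
The last term is centered Gaussian, with standard deviation at most $4/3$. Thus $Q^*$ is bounded in $L^2$. The bound on $Q'$ follows from the convexity of $Q$.

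Finally, the substitution $s=4\rho^2t$ gives
$$e^{Q(0)}=\frac12\sum_{i=1}^2\int_0^{4\rho^2}\exp\Big\{-\frac s2-2\rho\,b^{(i)}\Big(\frac s{4\rho^2}\Big)\Big\}ds.$$
The two rescaled ends of the bridge converge on compact sets to independent Brownian motions. The tails of the integrals are uniformly small in probability by (10.1).

Dufresne's identity [8] states that $\int_0^\infty e^{B(s)-s/2}ds$ has the law of $2/E$, with $E$ standard exponential. So $Q(0)$ converges weakly to $\log(1/E_1+1/E_2)$, where $E_1$ and $E_2$ are independent standard exponentials. By the $L^2$ bound,
$$\mathbb EQ(0)\to\mathbb E\log(E_1+E_2)-2\,\mathbb E\log E_1=(1-\gamma_E)+2\gamma_E=1+\gamma_E.\qquad\square$$
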